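# Constrained Mean-Field Games with an Initial Census

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether constrained mean-field games (CMFGs) still describe large finite games when the players are told the empirical distribution of their random initial states. We answer this for finite-state, finite-horizon games with $C^1$ monotone rewards, population-independent transitions and costs, and strictly feasible constraints. The limits of $o(1/\sqrt N)$-Nash equilibria are lotteries over the equilibria of a Lagrangian game, balanced so that the constraints hold on average. Among these lottery equilibria, they are exactly the ones that minimize the covariance between the value function and the Gaussian sampling error. For generic zero-sum pairwise contests this gives a parity law. The CMFG equilibrium is unique, and exact $N$-player equilibria converge to it if and only if the number of binding constraints is even. When that number is odd, they converge to a lottery between two flows, neither of which is a CMFG equilibrium. We prove the same failure for a two-date Susceptible-Infected-Susceptible (SIS) model on an interval of thresholds.

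## 1 Introduction

Mean-field games (MFGs) [2, 3] replace a game with many players by the problem of one agent who faces a deterministic population flow. This replacement can be justified in two ways. Mean-field equilibria may give approximate equilibria of the finite game, and equilibria of the finite game may converge to mean-field equilibria.

Hu and Lyu [1] introduced constrained mean-field games, in which each agent must keep several expected cumulative costs below given thresholds. They proved the first justification, with error $O(1/\sqrt N)$, for players who observe only their own states.

In practice, players often know something about the population, such as the number of infections at the start of an epidemic. Suppose they are told the empirical distribution of the initial states, which we call the *census*. It differs from the initial law by only $O(1/\sqrt N)$. However, a constraint in expectation lets a player overspend after one census and save after another, and everybody sees the same census. Do the equilibria of the finite game then converge to a CMFG equilibrium? If not, what is their limit?

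**Our work and approach.** We work in the setting of the uniqueness theorem of [1]: transitions and costs do not depend on the population, the constraints are strictly feasible, and rewards are monotone. We take the rewards to be $C^1$ and do not require monotonicity to be strict. This admits zero-sum pairwise contests, such as rewards that are linear in rank.

We first determine all limits (Theorem 3.1). They are *lottery equilibria*: random equilibria of an unconstrained game with one deterministic Lagrange multiplier, for which feasibility and complementary slackness hold on average. If the equilibrium error vanishes more slowly than $1/\sqrt N$, every lottery equilibrium is a limit. At error $o(1/\sqrt N)$, the limits are exactly the minimizers of an explicit covariance functional. This yields a necessary and sufficient condition for a CMFG equilibrium to be such a limit.

We then solve the minimization problem for generic contests, with any horizon and any number of constraints (Theorem 4.1). Convergence to the unique CMFG equilibrium is decided by the parity of the number of binding constraints. In particular, with one constraint, convergence fails whenever the constraint binds. This applies to every sequence of exact equilibria, symmetric or not. The constraints are the cause: without them, Theorem 3.1 shows that uniqueness implies convergence.

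Finally, we find the same two-point limit in the SIS model of [1] with two dates (Proposition 5.1). This is our only result with population-dependent transitions. We do not treat players who keep observing the population after time 0.

**Related work.** For unconstrained diffusion games, Lacker [5, 6] describes limits of approximate equilibria by weak equilibria with random flows. Exact equilibria can be more selective, as shown in [7, 8, 9] for models with several mean-field equilibria. In our contests the mean-field equilibrium is unique and the game is monotone. We are not aware of an earlier selection principle for games with expectation constraints.

Several ideas come from elsewhere. Lotteries under a budget that holds in expectation are familiar in economics [10, 11]. Selection among phases by a Gaussian sampling error occurs in disordered mean-field spin systems [12]. Our key inequality is the Lasry–Lions argument [3] with two different initial laws, in the spirit of marginal value formulas for linear programs [13]. The converse uses Tikhonov regularization [14]. The singularity of odd-dimensional antisymmetric matrices also explains the odd supports of optimal strategies in generic symmetric zero-sum games [15, 16]. Two-player contests with expected budgets are the General Lotto games of [17].

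**Organization of the paper.** Section 2 defines the games and gives an example. Section 3 characterizes the limits, Section 4 proves the parity law, and Section 5 treats the SIS model. Three auxiliary proofs are in the appendices.

## 2 Constrained Games with a Census

Let $\mathcal T=\{0,\dots,T\}$, and let $\mathcal S$ and $\mathcal A$ be finite state and action spaces. The initial law is $\mu_0$ and the transition kernels are $p_t(\cdot\mid s,a)$. A *flow* is a sequence $L=(L_t)_{t\in\mathcal T}$ with $L_t\in\Delta(\mathcal S\times\mathcal A)$, viewed as a vector in $\mathbb R^n$, where $n=|\mathcal T||\mathcal S||\mathcal A|$. The rewards $r_t(s,a,L_t)$ form a vector $r(L)\in\mathbb R^n$. The costs form a matrix $c\in\mathbb R^{k\times n}$, and $\gamma\in\mathbb R^k$ is the threshold.

For $\mu\in\Delta(\mathcal S)$, let $\mathcal D(\mu)$ be the polytope of vectors $d\ge0$ satisfying the flow equations
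$$
\sum_a d_0(s,a)=\mu(s),\qquad \sum_a d_{t+1}(s,a)=\sum_{s',a'}p_t(s\mid s',a')\,d_t(s',a').
$$
These are exactly the occupation measures of Markov policies started from $\mu$ [4]. Writing $e_s$ for the point mass at $s$, we have $\mathcal D(\mu)=\sum_s\mu(s)\mathcal D(e_s)$. Hence, for $R\in\mathbb R^n$,
$$
\max_{d\in\mathcal D(\mu)}\langle R,d\rangle=\langle\mu,W(R)\rangle,\qquad W(R)(s):=\max_{d\in\mathcal D(e_s)}\langle R,d\rangle. \tag{1}
$$

**Assumption 1 (Monotonicity).** The transitions and costs do not depend on the population. The map $r$ is $C^1$ on a neighborhood of the set of flows, and $\langle r(L)-r(L'),L-L'\rangle\le0$ for all flows $L,L'$.

**Assumption 2 (Strict feasibility and random start).** For some $\delta>0$ there is $d\in\mathcal D(\mu_0)$ with $cd\le\gamma-\delta\mathbf 1$. The law $\mu_0$ is not a point mass.

**Definition 1 (CMFG equilibrium [1]).** A flow $L$ is a CMFG equilibrium if it maximizes $d\mapsto\langle r(L),d\rangle$ over $\{d\in\mathcal D(\mu_0):cd\le\gamma\}$.

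We use two standard facts about variational inequalities with a continuous map [14]. On a nonempty compact convex set, a solution exists. On a closed convex set, the solution set is closed, and it is convex if the map is monotone. In particular, CMFG equilibria exist.

**The $N$-player game.** The initial states $s_0^i$ are independent with law $\mu_0$. The census and its sampling error are
$$
\mu^N=\frac1N\sum_i e_{s_0^i},\qquad \xi_N=\sqrt N(\mu^N-\mu_0).
$$
A strategy of player $i$ assigns a Markov policy to each value of $(s_0^i,\mu^N)$. Given the initial states, the players move independently. Let $L^N$ be the empirical state-action flow. Player $i$ receives $\mathbb E\sum_t r_t(s_t^i,a_t^i,L^N_t)$. Her strategy is *feasible* if $\mathbb E\sum_t c_t(s^i_t,a^i_t)\le\gamma$. Apart from the information at time 0, this is the game of [1].

**Definition 2 ($\epsilon$-NE).** A profile of feasible strategies is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) if no player gains more than $\epsilon$ by a feasible deviation. It is *exact* if $\epsilon=0$.

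Debreu's theorem [18] gives an exact NE when strategy sets are polytopes, payoffs are continuous and affine in a player's own variable, and feasible sets are nonempty, compact, convex and continuous in the others' variables. It applies here for every $N$, once a strategy is represented by one element of $\mathcal D(e_s)$ for each value $(s,\mu)$ of $(s^i_0,\mu^N)$.

**Lottery equilibria.** For $\lambda\in\mathbb R^k_+$, define
$$
V(\lambda,L)=W\big(r(L)-c^\top\lambda\big),
$$
$$
\mathcal E(\lambda)=\big\{L\in\mathcal D(\mu_0):\langle r(L)-c^\top\lambda,L\rangle=\langle\mu_0,V(\lambda,L)\rangle\big\}.
$$
These are the time-0 value function and the equilibrium set of the unconstrained MFG with reward $r-c^\top\lambda$. The set $\mathcal E(\lambda)$ is compact and convex.

**Definition 3 (Lottery equilibrium).** A lottery equilibrium is a deterministic $\lambda\in\mathbb R^k_+$ together with a random flow $L$ such that
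$$
L\in\mathcal E(\lambda)\ \text{ a.s.},\qquad c\,\mathbb EL\le\gamma,\qquad\lambda^\top(\gamma-c\,\mathbb EL)=0 .
$$

By linear programming duality, the CMFG equilibria are exactly the deterministic flows that occur in this definition.

**Example 1 (A contest with a budget).** Let $T=0$, $\mathcal S=\mathcal A=\{0,1\}$ and $\mu_0(0)=2/3$. A player's score is $2s+a$. Her reward is the fraction of the population with a lower score minus the fraction with a higher score. Her effort must satisfy $\mathbb Ea\le1/3$.

Effort raises the reward in state $s$ by the mass of that state, whatever the others do. In the unique CMFG equilibrium, players in state 0 therefore make an effort with probability $1/2$, and players in state 1 make none.

With $N$ players the gain is $\mu^N(s)-1/N$, and each player spends her budget where this gain is largest. Outside an event of vanishing probability, all players in state 0 make an effort if $\mu^N(0)>2/3$, and none does otherwise. Total effort tends to $0$ or $2/3$ with equal probabilities, whereas the CMFG predicts $1/3$. $\square$

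## 3 Limits of Finite-Player Equilibria

Let $\xi$ be a centered Gaussian vector with covariance $\operatorname{diag}(\mu_0)-\mu_0\mu_0^\top$, so that $\xi_N$ converges in law to $\xi$. A *coupled lottery* $(\lambda,\xi,L)$ is a lottery equilibrium together with any joint law of $\xi$ and $L$. Define
$$
J(\lambda,\xi,L)=\mathbb E\langle\xi,V(\lambda,L)\rangle,
$$
and let $J_*$ be the infimum of $J$ over all coupled lotteries. A coupled lottery is *selected* if it attains $J_*$. Informally, it gives low values to the states that are overrepresented in the census.

**Theorem 3.1 (Selection principle).** *Let Assumptions 1 and 2 hold, and consider limits in law of $(\xi_N,L^N)$.*

1. *Along $\epsilon_N$-NEs with $\epsilon_N\to0$, every subsequential limit forms a coupled lottery with some $\lambda$. If also $\sqrt N\epsilon_N\to\infty$, every coupled lottery is the limit of a sequence of symmetric $\epsilon_N$-NEs.*
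2. *Along $\epsilon_N$-NEs with $\sqrt N\epsilon_N\to0$, and in particular along exact NEs, every subsequential limit forms a selected coupled lottery with some $\lambda$. Conversely, every selected coupled lottery is the limit of symmetric $\epsilon_N$-NEs for some $\epsilon_N=o(1/\sqrt N)$.*

The laws of $(\xi_N,L^N)$ are tight and exact NEs exist, so $J_*$ is attained.

**Corollary 3.2 (When a CMFG equilibrium is a limit).** *Under Assumptions 1 and 2, the mean of every lottery equilibrium is a CMFG equilibrium. Moreover, exactly one of the following holds.*

1. *In every lottery equilibrium, $V(\lambda,L)(s)-V(\lambda,L)(s')$ is almost surely constant for all $s,s'\in\operatorname{supp}\mu_0$. Then every CMFG equilibrium is a limit of $o(1/\sqrt N)$-NEs.*
2. *We have $J_*<0$. Then any sequence of $\epsilon_N$-NEs along which $L^N$ has a deterministic limit satisfies $\liminf\sqrt N\epsilon_N\ge|J_*|$.*

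**Remark 3.1.** If monotonicity is strict, each $\mathcal E(\lambda)$ is a single point and the CMFG equilibrium is unique [1]. If there are no constraints, lottery equilibria are mixtures of MFG equilibria. In both cases, a unique equilibrium is the limit of all $\epsilon_N$-NEs with $\epsilon_N\to0$.

The proof of Theorem 3.1 uses three lemmas. The first reduces the finite game to an MFG with random initial law $\mu^N$. Let $\mathcal K_N$ be the polytope of functions $d$ of the census such that $d\in\mathcal D(\mu^N)$ and $c\,\mathbb Ed\le\gamma$. Its elements are exactly the occupation measures of feasible strategies, conditioned on the census. For a feasible profile, let $d^i\in\mathcal K_N$ correspond to player $i$, and put
$$
D_N=\frac1N\sum_i d^i=\mathbb E[L^N\mid\mu^N].
$$

**Lemma 3.3 (Reduction).** *There are $\omega_N=o(1/\sqrt N)$ and $C<\infty$ such that the following holds for every feasible profile. We have $\mathbb E|L^N-D_N|^2\le C/N$. If one player adopts a strategy corresponding to $d\in\mathcal K_N$, her payoff is within $\omega_N$ of $\mathbb E\langle r(D_N),d\rangle$.*

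The second lemma says that the census can imitate any public lottery.

**Lemma 3.4 (Coupling).** *Let $L$ be a random flow defined jointly with $\xi$. There are flow-valued functions $h_N$ of the census, and a probability space carrying copies of $(\xi,L)$ and of every $\mu^N$, such that $\mathbb E|\xi_N-\xi|+\mathbb E|h_N-L|\to0$.*

Both are proved in Appendix A. The third lemma is where monotonicity enters.

**Lemma 3.5 (Comparison).** *Let $D_N\in\mathcal K_N$, and let $R_N$ be functions of the census with $R_N-r(D_N)\to0$ uniformly. Suppose that $\eta_N\to0$ and*
$$
\mathbb E\langle R_N,d-D_N\rangle\le\eta_N\qquad\text{for all }d\in\mathcal K_N .
$$
*Then there is a bounded sequence $\lambda_N\in\mathbb R^k_+$ such that $V_N=W(R_N-c^\top\lambda_N)$ has the following properties.*

*(a) If $\lambda_N\to\lambda$ and $(\xi_N,D_N)\to(\xi,L)$ in law along a subsequence, then $(\lambda,\xi,L)$ is a coupled lottery, and $\mathbb E\langle\xi_N,V_N\rangle\to J(\lambda,\xi,L)$ along that subsequence.*

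*(b) For every lottery equilibrium $(\lambda',L')$ defined jointly with $\mu^N$,*
$$
\mathbb E\langle\xi_N,V_N-V(\lambda',L')\rangle\le\sqrt N\Big(\eta_N+\mathbb E\langle R_N-r(D_N),D_N-L'\rangle\Big).
$$

*Proof.* Consider the linear program $\max_{d\in\mathcal K_N}\mathbb E\langle R_N,d\rangle$. Let $\lambda_N$ be an optimal multiplier for the constraint $c\,\mathbb Ed\le\gamma$. By duality and (1), the optimal value is the left side of
$$
\mathbb E\langle\mu^N,V_N\rangle+\lambda_N^\top\gamma\le\mathbb E\langle R_N,D_N\rangle+\eta_N. \tag{2}
$$
Run the strictly feasible policy of Assumption 2 after every census. Since $\mathbb E\mu^N=\mu_0$, this gives $d^0\in\mathcal K_N$ with $c\,\mathbb Ed^0\le\gamma-\delta\mathbf 1$. The left side of (2) is at least $\mathbb E\langle R_N,d^0\rangle+\delta\|\lambda_N\|_1$, so $\lambda_N$ is bounded.

For (a), the limit satisfies $L\in\mathcal D(\mu_0)$ and $c\,\mathbb EL\le\gamma$. The map $W$ is Lipschitz, so (2) gives in the limit
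$$
\mathbb E\Big[\langle\mu_0,V(\lambda,L)\rangle-\langle r(L)-c^\top\lambda,L\rangle\Big]+\lambda^\top(\gamma-c\,\mathbb EL)\le0 .
$$
The integrand and the last term are nonnegative, so both vanish. The convergence to $J$ holds because $V_N$ is bounded and $\mathbb E|\xi_N|^2\le1$.

For (b), write $V'=V(\lambda',L')$. Since $L'\in\mathcal D(\mu_0)$ and $c\,\mathbb EL'\le\gamma$, equation (1) gives $\mathbb E\langle R_N,L'\rangle\le\mathbb E\langle\mu_0,V_N\rangle+\lambda_N^\top\gamma$. Together with (2), this yields
$$
\mathbb E\langle R_N,D_N-L'\rangle\ge\mathbb E\langle\mu^N-\mu_0,V_N\rangle-\eta_N. \tag{3}
$$
Next, $D_N\in\mathcal D(\mu^N)$ and $L'\in\mathcal E(\lambda')$ imply
$$
\langle r(L')-c^\top\lambda',D_N-L'\rangle\le\langle\mu^N-\mu_0,V'\rangle .
$$
Complementary slackness gives $\lambda'^\top c\,\mathbb E(D_N-L')\le0$. Therefore
$$
\mathbb E\langle r(L'),D_N-L'\rangle\le\mathbb E\langle\mu^N-\mu_0,V'\rangle. \tag{4}
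$$
By monotonicity, (4) remains true with $r(D_N)$ in place of $r(L')$. Subtract that inequality from (3) and multiply by $\sqrt N$. $\square$

*Proof of Theorem 3.1.*

**Step 1: identify the limits.** Take $\epsilon_N$-NEs with $\epsilon_N\to0$. By Lemma 3.3,
$$
\mathbb E\langle r(D_N),d-d^i\rangle\le\epsilon_N+2\omega_N\qquad\text{for all } i \text{ and all } d\in\mathcal K_N .
$$
Averaging over $i$ shows that Lemma 3.5 applies with $R_N=r(D_N)$ and $\eta_N=\epsilon_N+2\omega_N$. The pairs $(\xi_N,L^N)$ and $(\xi_N,D_N)$ have the same limits. Given such a limit, pass to a further subsequence along which $\lambda_N$ converges. By (a), we obtain a coupled lottery $(\lambda,\xi,L)$.

Now take any other coupled lottery, realize it jointly with the censuses by Lemma 3.4, and pass to the limit in (b). Taking the infimum over that lottery gives, along the subsequence,
$$
J(\lambda,\xi,L)\le J_*+\liminf\sqrt N\epsilon_N. \tag{5}
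$$
This proves the first claim of both parts.

**Step 2: construct equilibria near a given lottery.** Let $(\lambda',\xi,L')$ be a coupled lottery, and take $h_N$ from Lemma 3.4. Given $\tau_N>0$ with $\tau_N\to0$, let $D_N\in\mathcal K_N$ solve the variational inequality
$$
\mathbb E\langle R_N,d-D_N\rangle\le0\ \text{ for all }d\in\mathcal K_N,\qquad R_N=r(D_N)-\tau_N(D_N-h_N).
$$
Let every player use the same strategy corresponding to $D_N$. Since $|\langle D_N-h_N,d-D_N\rangle|\le2|\mathcal T|$, Lemma 3.3 shows that this is a $(2|\mathcal T|\tau_N+2\omega_N)$-NE. Lemma 3.5(b), with $\eta_N=0$, gives
$$
\sqrt N\tau_N\,\mathbb E\langle D_N-h_N,D_N-L'\rangle\le\mathbb E\langle\xi_N,V(\lambda',L')-V_N\rangle. \tag{6}
$$
The expectation on the left equals $\mathbb E|D_N-L'|^2+o(1)$.

**Step 3: choose $\tau_N$.** For part 1, take $\tau_N=\epsilon_N/(4|\mathcal T|)$. The profile is an $\epsilon_N$-NE for large $N$. The right side of (6) is bounded and $\sqrt N\tau_N\to\infty$, so $\mathbb E|D_N-L'|^2\to0$.

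For part 2, suppose the lottery is selected, and take $\tau_N=\kappa/\sqrt N$ with $\kappa>0$ fixed. Then $\mathbb E\langle\xi_N,V(\lambda',L')\rangle\to J_*$. Tightness and Lemma 3.5(a) give $\liminf\mathbb E\langle\xi_N,V_N\rangle\ge J_*$. Hence (6) again gives $\mathbb E|D_N-L'|^2\to0$. This holds for every $\kappa>0$, so it also holds along some sequence $\kappa_N\to0$. The equilibrium error is then $o(1/\sqrt N)$. $\square$

*Proof of Corollary 3.2.* Convexity gives $\mathbb EL\in\mathcal E(\lambda)$, which proves the first claim.

The vector $\xi$ is supported on $\operatorname{supp}\mu_0$ and its coordinates sum to zero. Under the condition in case 1, every coupled lottery therefore has $J=0$ and is selected. Theorem 3.1 then applies.

Otherwise, write $\xi=\sum_jZ_jw_j$, where the $Z_j$ are independent standard normals and the $w_j$ span the zero-sum vectors on $\operatorname{supp}\mu_0$. For some lottery equilibrium and some $j$, the variable $Y=\langle w_j,V(\lambda,L)\rangle$ is not constant. Couple the lottery with $Z_j$ so that $Y$ is a nonincreasing function of $Z_j$, and take the other normals independent of both. Then $J=\mathbb E[Z_jY]<0$. A deterministic limit has $J=0$, so the lower bound follows from (5). $\square$

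## 4 Zero-Sum Contests

We now take
$$
r(L)=\rho+ML,\qquad M=\operatorname{diag}(M_0,\dots,M_T),\qquad M_t^\top=-M_t .
$$
Here $\rho\in\mathbb R^n$ is a private reward, and $M_t$ records what one state-action pair wins from another at time $t$. Assumption 1 holds, with equality in the monotonicity condition.

**Assumption 3 (Nondegenerate dynamics).** There are at least two states, and $\mu_0$ and all transition probabilities are positive. At each state and each $t<T$, distinct actions have distinct transition laws. For each $t<T$ and each map $a:\mathcal S\to\mathcal A$, the matrix $\big(p_t(s'\mid s,a(s))\big)_{s,s'}$ is invertible.

When $|\mathcal S|\ge2$, this holds for almost every $(\mu_0,p)$.

**Theorem 4.1 (Parity law).** *Fix dynamics satisfying Assumption 3 and any cost matrix $c$. For Lebesgue-almost every $M$ as above, the following holds for almost every $(\rho,\gamma)$ satisfying Assumption 2. The CMFG has a unique equilibrium $L^*$. Let $b$ be the number of indices $i$ with $(cL^*)_i=\gamma_i$.*

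1. *If $b$ is even, then $L^N\to L^*$ in probability along every sequence of $\epsilon_N$-NEs with $\epsilon_N\to0$.*
2. *If $b$ is odd, there are flows $L^+\ne L^-$ and $q\in(0,1)$ with $L^*=qL^++(1-q)L^-$. Along every sequence of $o(1/\sqrt N)$-NEs, $L^N$ converges in law to the flow that equals $L^+$ with probability $q$ and $L^-$ otherwise. Neither flow is a CMFG equilibrium, and at least one violates a constraint.*

**Remark 4.1.** Adding a congestion term $-\tau_NL$ with $\tau_N>0$ makes the reward strictly monotone and changes payoffs by at most $|\mathcal T|\tau_N$. Exact NEs of the modified game thus have the same two-point limit whenever $\sqrt N\tau_N\to0$.

The proof uses coordinates adapted to a deterministic Markov policy $\sigma$. Let $d^\sigma_s$ be its occupation measure from state $s$, and let $d^\sigma=\sum_s\mu_0(s)d_s^\sigma$. A *switch* is a triple $x=(t,s,a)$ with $a\ne\sigma_t(s)$. Let $f_x\in\mathbb R^n$ be the change in the occupation measure when unit mass at $(t,s)$ moves from action $\sigma_t(s)$ to action $a$ and then follows $\sigma$.

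For switches $x,y$ we have $f_x(y)=\mathbf 1_{x=y}$. The solutions of the flow equations started from $\mu_0$ are exactly the vectors $d=d^\sigma+\sum_xd(x)f_x$.

Say that $L\in\mathcal D(\mu_0)$ *charges* $\sigma$ if $L_t(s,\sigma_t(s))>0$ for all $t,s$. Near such an $L$, the only restrictions on the coordinates $d(x)$ are $d(x)\ge0$. Hence $L$ maximizes $\langle R,\cdot\rangle$ over $\mathcal D(\mu_0)$ if and only if
$$
\langle R,f_x\rangle\le0\ \text{ for every switch }x,\ \text{ with equality if }L(x)>0. \tag{7}
$$
For a set $Q$ of switches, put
$$
F=\operatorname{span}\{f_x:x\in Q\},\qquad \mathcal N=\{g\in F:\langle f,Mg\rangle=0\text{ for all }f\in F\}.
$$

**Lemma 4.2 (Generic kernels).** *Under Assumption 3, almost every $M$ has the following property for all $\sigma$ and $Q$. If $|Q|$ is even, then $\mathcal N=\{0\}$. If $|Q|$ is odd, then $\mathcal N$ is a line $\mathbb Rg$, and $v(s)=\langle d^\sigma_s,Mg\rangle$ is not constant in $s$.*

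The lemma is proved in Appendix B.

*Proof of Theorem 4.1.* Fix $M$ as in Lemma 4.2.

**Step 1: uniqueness and parity.** Let $L$ be a CMFG equilibrium with multiplier $\lambda$. Every state has positive mass at every time, so $L$ charges some $\sigma$. Let $Q$ be the set of switches with $L(x)>0$, and let $B=\{i:\lambda_i>0\}$. For $x,y\in Q$ and $i\in B$, put $A_{xy}=\langle f_x,Mf_y\rangle$ and $C_{ix}=(cf_x)_i$. By (7) and complementary slackness,
$$
\begin{pmatrix}A&-C^\top\\ C&0\end{pmatrix}\begin{pmatrix}(L(x))_{x\in Q}\\ \lambda_B\end{pmatrix}=\begin{pmatrix}(-\langle\rho+Md^\sigma,f_x\rangle)_{x\in Q}\\ (\gamma-cd^\sigma)_B\end{pmatrix}. \tag{8}
$$
There are finitely many triples $(\sigma,Q,B)$. For each of them we discard a null set of $(\rho,\gamma)$.

- If the matrix in (8) is singular, discard the parameters for which (8) is solvable. They form a null set because the right side is a surjective affine function of $(\rho,\gamma)$.
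- If the matrix is invertible, the solution does not involve $\rho(x)$ for switches $x\notin Q$, or $\gamma_i$ for $i\notin B$. For such $x$ and $i$, the equations $\langle r(L)-c^\top\lambda,f_x\rangle=0$ and $(cL)_i=\gamma_i$ therefore define hyperplanes. Discard them.

For the remaining parameters there are finitely many pairs $(L,\lambda)$. These pairs are the solutions of the variational inequality on $\mathcal D(\mu_0)\times\mathbb R^k_+$ with the monotone map
$$
(L,\lambda)\mapsto(c^\top\lambda-r(L),\ \gamma-cL).
$$
They thus form a nonempty convex set, so there is exactly one pair $(L^*,\lambda)$.

At this pair, (7) is strict outside $Q$, and $b=|B|$. The matrix in (8) is antisymmetric and invertible, so its size is even. Hence $|Q|$ and $b$ have the same parity.

**Step 2: the lottery equilibria.** If $(\lambda',L)$ is a lottery equilibrium, then $\mathbb EL$ is a CMFG equilibrium with multiplier $\lambda'$. By Step 1, the lottery equilibria are therefore exactly the random elements of $\mathcal E(\lambda)$ with mean $L^*$.

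The strict inequalities in (7) persist near $L^*$. So (7) shows that $\mathcal E(\lambda)$ coincides with $L^*+\mathcal N$ in a neighborhood of $L^*$. By convexity, $\mathcal E(\lambda)\subset L^*+\mathcal N$. If $b$ is even, this gives $\mathcal E(\lambda)=\{L^*\}$, and part 1 follows from Theorem 3.1.

**Step 3: selection when $b$ is odd.** Now
$$
\mathcal E(\lambda)=\{L^*+\beta g:\beta_-\le\beta\le\beta_+\},\qquad\beta_-<0<\beta_+ .
$$
Interior points of this segment charge $\sigma$. By (7), $d^\sigma$ is then optimal for the corresponding Lagrangian reward. Since $\mu_0>0$, each $d^\sigma_s$ is optimal from $s$. By continuity, on the whole segment,
$$
V(\lambda,L^*+\beta g)=V(\lambda,L^*)+\beta v .
$$
A coupled lottery is thus a random $\beta\in[\beta_-,\beta_+]$ with mean zero, and $J=\mathbb E[\beta Y]$ with $Y=\langle\xi,v\rangle$. The Gaussian variable $Y$ is nondegenerate because $v$ is not constant.

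Let $q=-\beta_-/(\beta_+-\beta_-)$, and choose $\theta$ with $\mathbb P(Y<\theta)=q$. Then $J=\mathbb E[\beta(Y-\theta)]$. The integrand is minimized only by $\beta=\beta_+$ on $\{Y<\theta\}$ and $\beta=\beta_-$ on $\{Y>\theta\}$. This choice has mean zero, so it is the unique selected lottery. Theorem 3.1 gives the convergence, with $L^\pm=L^*+\beta_\pm g$.

Neither flow is a CMFG equilibrium, by uniqueness. Finally, the coordinate vector of $g$ lies in $\ker A$, and the matrix in (8) is invertible. Hence $(cg)_i\ne0$ for some binding constraint $i$, and one of $L^\pm$ violates it. $\square$

## 5 The Constrained SIS Model

In the SIS model of [1], a player is susceptible or infected, and either goes out or stays home. At each date she loses $1$ if infected and $1/2$ if she stays home. Let $x$ be the fraction of the population that is infected and goes out. Her probability of being infected at the next date is as follows.

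| | stays home | goes out |
|---|---|---|
| susceptible | $0$ | $0.9x$ |
| infected | $0.5$ | $0.5+0.45x$ |

In the $N$-player game, $x$ is the empirical fraction. We take $T=1$ and initial infection probability $1/2$. Each player's probability of being infected at time 1 must be at most $\gamma$. Assumption 1 fails here, so we argue directly.

**Proposition 5.1 (Two epidemic outcomes).** *Let $29/80<\gamma<47/80$ and $q=(80\gamma-29)/18$. The CMFG has a unique equilibrium, in which the infected fraction at time 1 is $\gamma$. The game with a census has exact NEs for every $N$. Along every sequence of them, the infected fraction at time 1 converges in law to $47/80$ with probability $q$ and $29/80$ with probability $1-q$.*

*Proof.* Everybody goes out at time 1, so only time 0 matters. A player's payoff and cost are affine in her probabilities of going out. Staying home has cost $1/4<\gamma$. The feasible sets therefore vary continuously, and Debreu's theorem gives exact NEs.

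With multiplier $\lambda$, put $\theta=5/(9(1+\lambda))$. Going out is strictly better for a susceptible player when $x<\theta$, and for an infected player when $x<2\theta$. It is strictly worse under the reverse inequalities.

In the CMFG, suppose $x<1/2$. Then $x\ge2\theta$, so $\lambda>0$ and susceptible players stay home. The cost is $1/4+0.45x^2<\gamma$, contradicting complementary slackness. Hence $x=1/2$. The constraint must bind, since otherwise everyone goes out at cost $47/80$. Susceptible players therefore go out with probability $q$. This is an equilibrium with $\lambda=1/9$.

Now take exact NEs, with multipliers $\lambda^i$ and corresponding numbers $\theta^i$. Let $m$ be the initial infected fraction, and let $\alpha^i(m)$ be the probability that player $i$ goes out when infected. Then
$$
x_N(m):=\mathbb E[x\mid m]=\frac mN\sum_i\alpha^i(m).
$$
Conditioning also on one player's state and action changes this by at most $C/N$. For $0<m<1$, player $i$ thus follows the rule above with $x_N(m)$ and $\theta^i$, except within $C/N$ of a threshold.

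If $x_N(m')>x_N(m)+2C/N$, then $\alpha^i(m')\le\alpha^i(m)$ for every $i$. It follows that
$$
|x_N(m)-x_N(m')|\le|m-m'|+2C/N .
$$
So every subsequence has a further subsequence along which $x_N(m)$ converges in probability to a constant $x_*\le1/2$. If $x_*=0$, all constraints are eventually slack and all infected players go out, which is a contradiction. Thus $x_*>0$.

A player with $\theta^i<\frac34x_*$ has $\lambda^i>0$ and, with probability tending to one, stays home when susceptible. Her cost is at most $29/80+o(1)$, uniformly in $i$, contradicting complementary slackness. For large $N$, therefore, all $\theta^i\ge\frac34x_*$. With probability tending to one, all infected players go out and $x_N(m)=m$.

By the central limit theorem, an interval of length $2C/N$ contains $m$ with uniformly vanishing probability. Uniformly in $i$, the cost of player $i$ is then
$$
\tfrac{29}{80}+\tfrac{18}{80}\,\mathbb P(m<\theta^i)+o(1).
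$$
If $\lambda^i=0$, then $\theta^i=5/9$ and this cost exceeds $\gamma$ for large $N$. So every constraint binds, and $\mathbb P(m<\theta^i)\to q$ uniformly in $i$. Apply this to the smallest and the largest $\theta^i$. All susceptible players go out with probability tending to $q$, and none does with probability tending to $1-q$. The law of large numbers completes the proof. $\square$

## References

[1] A. Hu and Z. Lyu. Mean-field games with constraints. arXiv:2510.11843, 2025.

[2] M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Commun. Inf. Syst.* 6, 2006.

[3] J.-M. Lasry and P.-L. Lions. Mean field games. *Jpn. J. Math.* 2, 2007.

[4] E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall/CRC, 1999.

[5] D. Lacker. A general characterization of the mean field limit for stochastic differential games. *Probab. Theory Related Fields* 165, 2016.

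[6] D. Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. *Ann. Appl. Probab.* 30, 2020.

[7] M. Nutz, J. San Martin and X. Tan. Convergence to the mean field game limit: a case study. *Ann. Appl. Probab.* 30, 2020.

[8] A. Cecchin, P. Dai Pra, M. Fischer and G. Pelino. On the convergence problem in mean field games: a two state model without uniqueness. *SIAM J. Control Optim.* 57, 2019.

[9] A. Cecchin and J. Dianetti. Convergence for linear quadratic potential mean field games. arXiv:2602.14842, 2026.

[10] D. Cass and K. Shell. Do sunspots matter? *J. Polit. Econ.* 91, 1983.

[11] E. Prescott and R. Townsend. Pareto optima and competitive equilibria with adverse selection and moral hazard. *Econometrica* 52, 1984.

[12] G. Iacobelli and C. Külske. Metastates in finite-type mean-field models: visibility, invisibility, and random restoration of symmetry. *J. Stat. Phys.* 140, 2010.

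[13] H. Mills. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[14] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.

[15] D. Fisher and J. Ryan. Optimal strategies for a generalized "scissors, paper, and stone" game. *Amer. Math. Monthly* 99, 1992.

[16] F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. *Games Econom. Behav.* 104, 2017.

[17] S. Hart. Discrete Colonel Blotto and General Lotto games. *Internat. J. Game Theory* 36, 2008.

[18] G. Debreu. A social equilibrium existence theorem. *Proc. Natl. Acad. Sci. USA* 38, 1952.

## A Proofs of results in §3

### Proof of Lemma 3.3

Let player $i$ use any strategy. Condition on $\mu^N=\mu$ and on her whole trajectory. The other initial states are then a uniformly random arrangement of the remaining census. Each has a law within $O(1/N)$ of $\mu$, and each pair has a law within $O(1/N)$ of $\mu\otimes\mu$.

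Given the initial states, trajectories are independent, and the law of each depends only on its own initial state and on $\mu$. The state-action indicators of two different players therefore have conditional covariance $O(1/N)$. Player $i$ contributes $O(1/N)$ to $L^N$ and to $D_N$. Writing $\mathbb E'$ for the conditional expectation, we obtain
$$
|\mathbb E'[L^N-D_N]|\le C/N,\qquad\mathbb E'|L^N-D_N|^2\le C/N,
$$
with $C$ independent of the strategies and of the conditioning.

The derivative $\nabla r$ is uniformly continuous on the set of flows. So for each $\eta>0$ there is $C_\eta$ such that, for all flows $L,L'$,
$$
|r(L')-r(L)-\nabla r(L)(L'-L)|\le\eta|L'-L|+C_\eta|L'-L|^2 .
$$
Hence $|\mathbb E'r(L^N)-r(D_N)|\le\eta\sqrt{C/N}+C'_\eta/N$. Since $\eta$ is arbitrary, this error is uniformly $o(1/\sqrt N)$. Summing along the trajectory of player $i$ and taking expectations gives the payoff estimate. $\square$

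### Proof of Lemma 3.4

Fix $\eta>0$, and let $\hat L$ be a random flow with finitely many values that is within $\eta$ of $L$. Partition $\mathbb R^{\mathcal S}$ into finitely many cells whose boundaries are null for $\xi$. We can give all cells diameter at most $\eta$, except for one that has probability at most $\eta$.

Since $\mu_0$ is not a point mass, some $N\mu^N(s)$ is a nondegenerate binomial variable. The largest probability of a single census therefore tends to zero. For each cell $G$, we can thus split the censuses with $\xi_N\in G$ into groups indexed by the values $\ell$ of $\hat L$, with probabilities $\mathbb P(\xi\in G,\hat L=\ell)+o(1)$. Set $h_N=\ell$ on the group indexed by $\ell$.

Letting $\eta\to0$ slowly with $N$ gives $(\xi_N,h_N)\to(\xi,L)$ in law. Skorokhod's representation makes this convergence almost sure, with $\mu^N=\mu_0+\xi_N/\sqrt N$. Bounded second moments then give convergence in mean. $\square$

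## B Proofs of results in §4

### Proof of Lemma 4.2

There are finitely many pairs $(\sigma,Q)$, so fix one. Give the vector $f_x$, for $x=(t,s,a)\in Q$, the date $t$. If $|Q|$ is odd, add the vector $f_*=d^\sigma_s-d^\sigma_{s'}$ for two distinct states $s,s'$, and give it the date $-1$. List the resulting vectors as $f_1,\dots,f_{2l}$, with dates $t_1\le\dots\le t_{2l}$.

The state marginal of $f_j$ at time $t$ is zero for $t\le t_j$. By Assumption 3 it is nonzero for $t>t_j$.

The determinant of $(\langle f_i,Mf_j\rangle)_{i,j}$ is a polynomial in $M$. To show that it is not the zero polynomial, we choose, for each odd $j$, vectors $u_j,u_{j+1}\in\mathbb R^n$ supported at time $t_{j+1}$.

- Let $u_{j+1}$ be the coordinate vector of the switch that defines $f_{j+1}$.
- If $t_j=t_{j+1}$, define $u_j$ in the same way from $f_j$.
- If $t_j<t_{j+1}$, let $\langle u_j,\cdot\rangle$ be a linear function of the state marginal at time $t_{j+1}$ that equals $1$ at $f_j$.

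Then $\langle u_i,f_i\rangle=1$, and $\langle u_i,f_j\rangle=0$ for $j>i$. So $U=(\langle u_i,f_j\rangle)_{i,j}$ has determinant 1. The matrix
$$
M=\sum_{j\text{ odd}}\big(u_ju_{j+1}^\top-u_{j+1}u_j^\top\big)
$$
is antisymmetric and block diagonal in time. For this $M$ we have $(\langle f_i,Mf_j\rangle)_{i,j}=U^\top\Omega U$, where $\Omega$ is block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Its determinant is 1.

For almost every $M$, the form $\langle\cdot,M\cdot\rangle$ is therefore nondegenerate on the span of $f_1,\dots,f_{2l}$. If $|Q|$ is even, this span is $F$, so $\mathcal N=\{0\}$. If $|Q|$ is odd, $F$ is a hyperplane in the span, so $\dim\mathcal N\le1$. An antisymmetric form in odd dimension has a nonzero kernel, so $\mathcal N=\mathbb Rg$ with $g\neq0$. Nondegeneracy then forces $\langle f_*,Mg\rangle\ne0$, that is, $v(s)\ne v(s')$. $\square$
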